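\documentclass[a4paper]{article}
\usepackage{charter}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}

\title{The price of predictability in timer-free\\ Gang scheduling of rigid real-time tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-priority Gang scheduling is not predictable: shortening one job can delay another. Goossens and Berten proposed four remedies, two of which need no timer. We determine the worst-case cost of such timer-free remedies. We consider deterministic online schedulers that act only at releases and completions, and we call them predictable if shortening or deleting jobs never delays a completion. For every $m\ge2$ and $s<m$ we construct an implicit-deadline sporadic system that plain Gang Rate Monotonic schedules on $m$ unit-speed processors, for all release and execution times, but that \emph{no} such predictable scheduler can schedule at speed $s$. Limited Gang EDF succeeds at speed $m$, so the factor is \emph{exactly} $m$. The lower bound also holds for synchronous periodic tasks if the scheduler sees only the set of active tasks. For online job sets it holds, relative to Gang EDF, even if predictability is required only under shortening.
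\end{abstract}

\section{Introduction}\label{sec:intro}
We study preemptive Gang scheduling on $m$ identical processors. Each job is \emph{rigid}: whenever it executes, it occupies a prescribed number of processors. A scheduler is \emph{predictable} if no job is delayed when execution times decrease. This property allows a periodic system to be validated by one simulation with worst-case execution times. We ask how much processing capacity must be given up to obtain it.

\paragraph{Related Work.}
Execution-time anomalies go back to Graham~\cite{graham}. For independent sequential jobs, Ha and Liu~\cite{haliu} proved that global preemptive scheduling with fixed job priorities is predictable; see~\cite{cucu} for unrelated processors and~\cite{baker} for the related notion of sustainability.

Goossens and Berten~\cite{gb} showed that predictability fails for Gang scheduling, and traced the failure to preemptions caused by early completions. They based an exact test for periodic tasks on four variants of the scheduler. Two of them, Idling and Limited Slack Reclaiming, reserve the processors of a completed job until its budget expires, which takes a timer. The other two, Parallelism Monotonic and Limited Gang, act only at releases and completions. They observe that the last two may be inefficient, but do not quantify the loss or ask whether another design avoids it.

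Other work concerns particular policies. Gang EDF is analyzed in~\cite{kato,comments,dong}. RT-Gang~\cite{ali} executes one gang at a time. Sun et al.~\cite{sun} study strict partitioning, and show by an example that one full-width task can make it lose all parallelism between tasks. With time-triggered patterns, implicit-deadline periodic Gang tasks can be scheduled optimally~\cite{richard}. We know of no earlier lower bound for Gang schedulers that follows from predictability and the absence of timers alone.

\paragraph{This Research.}
We show that, in terms of worst-case speedup, Limited Gang cannot be improved upon without timers. Our lower bounds concern deterministic online schedulers that act only at releases and completions. The reference is the \emph{plain} Gang scheduler, which is of the same kind and meets all deadlines of our examples at unit speed, whatever the execution times. The loss is thus due to predictability itself. For every $m\ge2$, no speed $s<m$ suffices in any of the following settings.
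\begin{itemize}
\item Sporadic tasks with implicit deadlines and harmonic periods, compared with Gang Rate Monotonic (RM). The scheduler may read the time, remember the whole past and be designed for the given system. It must be predictable under shortening and deletion of jobs. This is our main result (Theorem~\ref{thm:sporadic}).
\item Synchronous periodic tasks with implicit deadlines, again compared with Gang RM, for schedulers that are predictable in the same sense and see only the set of active tasks (Theorem~\ref{thm:periodic}). This includes Parallelism Monotonic, and Limited Gang with any task priorities.
\item Online job sets, compared with Gang EDF. Here predictability is needed only under shortening (Theorem~\ref{thm:jobs}).
\end{itemize}
The first two constructions use a number of tasks that is at least exponential in $m$. The third uses $O(m^4)$ jobs when $s\le m-1$.

Limited Gang EDF matches these bounds at speed $m$. For implicit deadlines we also give fixed task priorities with which Limited Gang needs only speed $m+O(m/\log m)$. If no width exceeds $m-g+1$, where $1\le g\le m/2$, the factor $m$ becomes a number between $\lfloor m/g\rfloor$ and $1+(m-1)/g$.

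\paragraph{Paper Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:predict} derives the restrictions that predictability imposes and proves the bound for job sets. Section~\ref{sec:family} constructs the task systems, and Section~\ref{sec:lower} proves the bounds for recurrent tasks. Section~\ref{sec:exact} contains the upper bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Model and Definitions}\label{sec:model}
\subsection{Task and Job Model}
Time is continuous. The platform has $m\ge2$ processors of speed $s>0$. A job has a release time $r$, a deadline $d$, a width $v\le m$, a known \emph{bound} $C$ and an actual \emph{requirement} $e\in(0,C]$. While it runs, it occupies $v$ processors and receives \emph{service} at rate $s$. It is \emph{active} from $r$ until its service reaches $e$. Its \emph{residual} is $C$ minus its service. Two jobs \emph{conflict} if their widths add up to more than $m$.

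A \emph{scenario} is a finite set of jobs with their requirements. A family of scenarios is \emph{closed} if it is preserved by changing a requirement within $(0,C]$ and by deleting all jobs released after a given time.

A task $\tau_i=(v_i,C_i,T_i)$ releases jobs of width $v_i$, bound $C_i$ and relative deadline $T_i$, at least $T_i$ time units apart. Its utilization is $u_i\equals C_i/T_i$. The scenarios that a task system $\tau$ can generate form a closed family, which we also denote by $\tau$. In the \emph{synchronous periodic} execution, $\tau_i$ releases a job of requirement $C_i$ at every nonnegative multiple of $T_i$.

At most $t/T_i+2$ job windows of $\tau_i$ meet an interval of length $t$. So if $\tau_i$ meets its deadlines, its service in the interval is at most
\begin{equation}\label{eq:work}
u_i(t+2T_i),\qquad\text{which is at most $3u_it$ when $T_i\le t$.}
\end{equation}

Throughout the paper $g$ is an integer with $1\le g\le m/2$, and $L\equals\lfloor m/g\rfloor\ge2$. Our examples use \emph{narrow} jobs, of width $g$, and \emph{wide} jobs, of width $m-g+1$. Any $L$ narrow jobs fit together, while a wide job conflicts with every narrow or wide job. The main case is $g=1$, $L=m$.

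\subsection{Schedulers}
All schedulers are deterministic and online. They learn of a job at its release and of its requirement at its completion. They may know in advance the family from which the scenario is drawn. A scheduler is \emph{correct} on a family if it meets all deadlines in all its scenarios.

\begin{definition}[Event-driven scheduler]
An \emph{event} is an instant at which some job is released or completes. At each event, an \emph{event-driven} scheduler selects active jobs of total width at most $m$, and exactly these run until the next event. The selection may depend on the time and on the entire history.
\end{definition}

We use two facts without further comment. First, nothing changes up to and including the selection in force at time $t$ if we alter the releases after $t$, or if we give a job active at $t$ another requirement larger than its service at $t$. Second, from the last release on, a correct event-driven scheduler runs some job whenever one is active, since otherwise it would never be invoked again.

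\begin{definition}[Gang and Limited Gang~\cite{gb}]
Both schedulers scan the active jobs in order of decreasing priority and select each job that fits on the remaining processors. \emph{Gang} skips a job that does not fit. \emph{Limited Gang} ends the scan at the first such job.
\end{definition}

RM gives priority to shorter periods and EDF to earlier deadlines, with ties broken in a fixed way. Under both schedulers, a job is unaffected by jobs of lower priority.

\begin{definition}[Memoryless scheduler]
A \emph{memoryless} scheduler is given by a rule $R$ that maps each nonempty set $A$ of tasks to a nonempty set $R(A)\subseteq A$ of total width at most $m$. When $A$ is the set of tasks with an active job, the oldest active job of each task in $R(A)$ runs.
\end{definition}

\subsection{Predictability}
We write $X\le Y$ if the scenario $X$ is obtained from $Y$ by lowering requirements and deleting jobs.

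\begin{definition}[Predictable scheduler]
A scheduler is \emph{predictable} on a family if, whenever $X\le Y$ belong to the family and all deadlines are met in $Y$, every job of $X$ completes no later in $X$ than in $Y$. It is \emph{weakly predictable} if this holds whenever $X$ and $Y$ also have the same jobs.
\end{definition}

Weak predictability is the condition of~\cite{gb} on completion times, with arbitrary positive lower limits on the execution times. Predictability also admits the lower limit zero, with the convention that a job of length zero is never presented to the scheduler. Theorems~\ref{thm:sporadic} and~\ref{thm:periodic} use this convention; Theorem~\ref{thm:jobs} does not.

\section{Predictability without Timers}\label{sec:predict}
\subsection{Event-driven Schedulers}
Predictability constrains the progress of a job at all times, because the scheduler cannot know when the job will complete.

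\begin{lemma}\label{lem:progress}
Let a scheduler be correct and predictable on a closed family containing $X\le Y$. If a job $J$ is active at time $t$ in $X$, then its service by time $t$ is no larger in $Y$ than in $X$. If $X$ and $Y$ have the same jobs, weak predictability suffices.
\end{lemma}
\begin{proof}
Suppose that the service is $x$ in $X$ and $y>x$ in $Y$. Set the requirement of $J$ to $y$ in both scenarios. They remain ordered. Now $J$ completes by time $t$ in the larger one but not in the smaller one, a contradiction.
\end{proof}

The next lemma shows that the preemptions identified in~\cite{gb} are forbidden to \emph{every} weakly predictable event-driven scheduler. As a result, a long job cannot fill the processors that a more urgent job is waiting for.

\begin{lemma}\label{lem:block}
Let an event-driven scheduler be correct and weakly predictable on a closed family. Suppose that $J$ runs at time $t$ while a conflicting job with deadline $d$ is active. Then the residual of $J$ at $t$ is at most $s(d-t)$.
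\end{lemma}
\begin{proof}
Form a scenario $X$ as follows. Delete the jobs released after $t$, and raise the requirement of $J$ to its bound. Give every other job active at $t$ a requirement strictly between its service at $t$ and its bound.

We claim that in $X$ the job $J$ runs from $t$ until it completes. Otherwise it is first preempted at an event $t'>t$, at which some other jobs complete. Let $Y$ be obtained by raising their requirements to their bounds. The two schedules agree before $t'$, and $t'$ is not an event of $Y$. Hence $J$ continues to run in $Y$, and shortly after $t'$ it has more service in $Y$ than in $X$. This contradicts Lemma~\ref{lem:progress}.

The conflicting job therefore waits until $J$ has used its whole residual, and it must still complete by $d$.
\end{proof}

\subsection{Hereditary Rules}
The following condition is classical in the theory of choice functions~\cite{chernoff}.

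\begin{definition}[Hereditary rule]
A rule $R$, defined on sets of jobs or of tasks, is \emph{hereditary} if $B\subseteq A$ implies $R(A)\cap B\subseteq R(B)$.
\end{definition}

Limited Gang is hereditary, since a job runs exactly when the active jobs of at least its priority have total width at most $m$. Parallelism Monotonic is Gang with narrower tasks first, and for that order Gang and Limited Gang coincide.

\begin{lemma}\label{lem:hereditary}
\textup{(a)} A scheduler that applies a hereditary rule to the set of active jobs is predictable. This remains true if it alternates between such rules according to a fixed periodic timetable.

\textup{(b)} If a memoryless scheduler is predictable on $\tau$, its rule is hereditary.
\end{lemma}
\begin{proof}
(a) Let $X\le Y$. We show that the unserved requirement of each job is always at most as large in $X$ as in $Y$. Cut time at the events of both schedules and at the changes of rule. Suppose that the claim holds at the start of a piece. During the piece, every job active in $X$ is active in $Y$, and if it runs in $Y$ then it runs in $X$. So the claim holds throughout the piece.

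(b) Let $B\subseteq A$ and $\tau_i\in R(A)\cap B$. Release one job of each task of $A$ at time $0$, with a common requirement $e$ so small that all deadlines are met. The job of $\tau_i$ completes at $e/s$. It must still do so when the jobs of $A\setminus B$ are deleted, so $\tau_i\in R(B)$.
\end{proof}

Heredity also limits the memoryless schedulers to which the test of~\cite{gb} can be extended. Suppose that $\tau_i\in(R(A)\cap B)\setminus R(B)$ with $B\subseteq A$, and let $s=1$. Give all $n$ tasks period $2n+2$, with offset $0$ in $A$ and offset $2$ outside $A$. Give $\tau_i$ bound and relative deadline $1$, and give the other tasks bound $2$ and implicit deadlines. The worst-case simulation meets every deadline, but $\tau_i$ misses one when the jobs of $A\setminus B$ are deleted.

\subsection{A Lower Bound for Job Sets}
\begin{theorem}\label{thm:jobs}
Let $s<L$ and $\gamma\equals\min\{1,L-s\}$. There is a list of $O(L^4/\gamma^2)$ narrow and wide jobs with the following property. Let $\mathcal F$ consist of the scenarios that contain the listed jobs released up to some time, with arbitrary requirements within their bounds. Then Gang EDF is correct on $\mathcal F$ at unit speed, but no event-driven scheduler is correct and weakly predictable on $\mathcal F$ at speed $s$.
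\end{theorem}
\begin{proof}
Let $G\equals L+L^2$, $P\equals\lceil4L^3/\gamma\rceil$ and $M\equals\lceil4L/\gamma\rceil$. Divide $[0,MP)$ into $M$ frames of length $P$. The list contains:
\begin{itemize}
\item at each of the first $P-G$ integer times of each frame, a \emph{short} narrow job with bound $L-\gamma$ and relative deadline $L$;
\item for each frame, a wide job with bound $L^2$ whose window is the frame;
\item one \emph{long} narrow job with release time $0$, deadline $MP+1$ and bound $M(\gamma P-L^2)$.
\end{itemize}

Consider Gang EDF at unit speed, one frame after another. The short jobs have the highest priority. Each runs from its release, as at most $L$ are active together. They are complete $L^2$ time units before the end of the frame, so the wide job meets its deadline. During the last $\gamma$ time units of each interval $[k,k+1)$ with $k$ an integer, at most $L-1$ short jobs are active. The long job then runs unless a wide job does. It is thus offered at least $\gamma P-L^2$ service per frame, which is enough.

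Now take a correct and weakly predictable event-driven scheduler at speed $s$. Release the whole list, with every requirement at its bound. A short job needs at least one time unit, so some short job is active throughout the first $P-G$ time units of each frame. As $L^2>sL$, Lemma~\ref{lem:block} prevents the wide job from starting during this time, and it remains active. By the same lemma, the long job cannot run during this time as long as its residual exceeds $sP$.

Before its deadline and before its residual falls to $sP$, the long job therefore receives at most $s(MG+1)$ service. But
\[
M(\gamma P-L^2-sG)\ \ge\ M(\gamma P-2L^3)\ \ge\ M\gamma P/2\ \ge\ 2LP\ >\ s(P+1).
\]
So its residual still exceeds $sP$ at its deadline, a contradiction.
\end{proof}

This example relies on the short jobs pausing at the end of every frame. Sporadic tasks make no such promise, so they need a different construction.

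\section{A Family of Gang RM Schedulable Systems}\label{sec:family}
Let $\eps\le1/4$ be the reciprocal of a positive integer. Let $Q$ be a nonempty finite list of integers greater than $1$, possibly with repetitions, such that
\begin{equation}\label{eq:U}
U\equals L^2\sum_{q\in Q}\frac1{q^2}\ \le\ \frac16\Bigl(\frac\eps2\Bigr)^L .
\end{equation}
Let $K$ be a multiple of $2/\eps$ and of every $q\in Q$, with
\begin{equation}\label{eq:K}
\eps K>2L(\max Q)^2 .
\end{equation}

\begin{definition}[The system $\tau(\eps,Q)$]
For each \emph{level} $j=1,\dots,L$, let $T_j\equals K^j$. Level $j$ consists of one narrow task $N_j$ and, for each entry $q$ of $Q$, one wide task $W_{j,q}$:
\[
N_j\equals\bigl(g,\ (1-2\eps)T_j,\ T_j\bigr),\qquad
W_{j,q}\equals\bigl(m-g+1,\ LT_j/q,\ qT_j\bigr).
\]
\end{definition}

The wide tasks have total utilization $U$. The RM order is $N_1$, the wide tasks of level $1$, $N_2$, the wide tasks of level $2$, and so on.

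Informally, the lists $Q$ that we use make the wide tasks of level $j$ too heavy, taken together, to go ahead of $N_j$. A predictable scheduler must then keep one of them waiting behind $N_j$ even when the others are absent. While it waits, Lemma~\ref{lem:block} stops all higher levels. The narrow tasks, each of utilization close to $1$, end up running one at a time.

\begin{lemma}\label{lem:rm}
Gang RM is correct on $\tau(\eps,Q)$ at unit speed.
\end{lemma}
\begin{proof}
We show that every job of $N_j$ completes within $(1-\eps)T_j$ of its release and that every wide job meets its deadline. We use induction on the priority of the task and, within a task, on the release time.

A job of $N_j$ waits only while a wide job of higher priority runs, since any $L$ narrow jobs fit. By~\eqref{eq:work}, it waits at most $3UT_j\le\eps T_j$ in its window. Its bound is $(1-2\eps)T_j$, so the claim holds for it.

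For a job of $W_{j,q}$, we first look for time that the narrow tasks leave free. Let $i\le j$. Every interval $[a,a+2T_i)$ contains an interval of length $\eps T_i$ in which $N_i$ is inactive. If $N_i$ releases a job at some $r\in[a,a+T_i)$, take $[r+(1-\eps)T_i,\,r+T_i)$. Otherwise take $[a+(1-\eps)T_i,\,a+T_i)$.

For $i>1$, this inactive interval splits into $\eps K/2$ intervals of length $2T_{i-1}$. By induction on $i$, the tasks $N_1,\dots,N_i$ are all inactive during at least a fraction $(\eps/2)^i$ of every interval of length $2T_i$.

The window of our job contains $\lfloor q/2\rfloor\ge q/3$ disjoint intervals of length $2T_j$. By~\eqref{eq:U}, the tasks $N_1,\dots,N_j$ are therefore all inactive for at least
\[
\tfrac23\,qT_j(\eps/2)^L\ \ge\ 4UqT_j
\]
time units of the window. If our job missed its deadline, then at each of these times either it or a wide job of higher priority would run. By~\eqref{eq:work}, those jobs run for at most $3UqT_j$ time units of the window. So the deadline is met.
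\end{proof}

With timers, these systems need no speedup. The Idling scheduler of~\cite{gb} follows the worst-case Gang schedule, so with RM priorities it is correct by Lemma~\ref{lem:rm}. To obtain predictability under deletion as well, divide every unit slot into two parts. For the first $\eps$ time units, run the active wide job of highest RM priority. For the rest, run up to $L$ active narrow jobs in RM order. A narrow job is offered $(1-\eps)T_j$ service. The window of a wide job contains $\eps qT_j>3UqT_j$ time units reserved for wide jobs. This scheduler is thus correct at unit speed, and it is predictable by Lemma~\ref{lem:hereditary}(a).

\section{Lower Bounds for Recurrent Tasks}\label{sec:lower}
\subsection{Sporadic Tasks and Event-driven Schedulers}
Fix $s<L$. Choose $\rho$, and then a sufficiently small $\eps$, such that
\begin{equation}\label{eq:rho}
\frac1L<\rho<\min\Bigl\{\frac1s,\frac1{L-1}\Bigr\},\qquad
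s\rho\le1-3\eps,\qquad L\rho(1-\eps)>1 .
\end{equation}
Let $Q$ consist of $2q$ copies of an integer $q$. Then $U=2L^2/q$, and we take $q$ large enough for~\eqref{eq:U}. The periods of $\tau\equals\tau(\eps,Q)$ are harmonic. Finally choose $\eta>0$ with $\rho+\eta\le1/(L-1)$ and $s\eta\le L/(2q)$.

In the next two lemmas we assume that an event-driven scheduler is correct and predictable on $\tau$ at speed $s$.

\begin{definition}[Pair]
A \emph{pair of level $j$} consists of two jobs released together: a job of $N_j$ with requirement $s\rho T_j$, and a wide job of level $j$, its \emph{guard}, with requirement $s\eta T_j$.
\end{definition}

A job in a pair of level $l$ always has residual at least $\min\{\eps T_l,\,LT_l/(2q)\}$. By~\eqref{eq:K}, this exceeds $sqT_j$ for every $j<l$. Lemma~\ref{lem:block} gives:
\begin{quote}
$(\ast)$ While a wide job of level $j$ is active, no job in a pair of a level $l>j$ runs.
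\end{quote}

A scheduler with memory might try to run a lone wide job at once, and to put the narrow job first only when many wide jobs arrive. The following lemma rules this out.

\begin{lemma}\label{lem:guard}
Let $X$ be a scenario of $\tau$ consisting of pairs released before time $r$, in which no job of level at most $j$ is active at $r$. Suppose that $N_j$ and at least $q$ wide tasks of level $j$ may release a job at $r$. Then a pair of level $j$ can be added at $r$ so that its narrow job runs alone at $r$.
\end{lemma}
\begin{proof}
Let $c\equals LT_j/q$ be the bound of the wide tasks of level $j$. For $\lambda\in(0,c]$, form $X_\lambda$ by releasing at $r$ a job $J$ of $N_j$ with requirement $s\rho T_j$, and one job with requirement $\lambda$ from each of $q$ fixed available wide tasks of level $j$. Let $S(\lambda)$ be the time at which $J$ starts. Call $\lambda$ \emph{good} if one of the $q$ wide jobs is still active at $S(\lambda)$.

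While one of these wide jobs is active, $(\ast)$ excludes all jobs of $X$. The new jobs conflict pairwise and there are no later releases. So until $J$ starts, the wide jobs run one after another, without gaps or preemptions. Consequently
\[
S(\lambda)\le r+(q-1)\lambda/s\quad\text{if $\lambda$ is good,}\qquad
S(\lambda)\ge r+q\lambda/s\quad\text{otherwise.}
\]

The value $c$ is good, because $qc/s>T_j$ and $J$ meets its deadline. By Lemma~\ref{lem:progress}, $S$ is nondecreasing. If $\lambda'$ is good and $(1-1/q)\lambda'<\lambda\le\lambda'$, then
\[
S(\lambda)\le S(\lambda')\le r+(q-1)\lambda'/s<r+q\lambda/s,
\]
so $\lambda$ is good. Finitely many such steps show that $c/q$ is good.

In $X_{c/q}$, the job $J$ thus starts before $r+c/s$, at a time when one of the wide jobs, say $J'$, has received no service. Raise the requirement of $J'$ to $c$; this does not change the start of $J$. Then delete the other $q-1$ wide jobs. By Lemma~\ref{lem:progress}, $J$ still starts before $r+c/s$.

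In this last scenario the scheduler selects at $r$ either $J$ alone or $J'$ alone. If it selected $J'$, the next event would be $r+c/s$. So it selects $J$. The selection at $r$ stays the same when we change the requirement of $J'$ to $s\eta T_j$.
\end{proof}

We now add pairs one at a time. For $0\le k<K^{L-1}$, let $r_k\equals kT_1$, and let $j_k$ be the largest $j\le L$ such that $T_j$ divides $r_k$. Thus $j_k=L$ only for $k=0$.

\begin{definition}[Serial scenario]
A scenario of pairs is \emph{serial} if two pairs of the same level never have active jobs at the same time, and if at all times the only running job is the active job of highest RM priority, when there is one.
\end{definition}

\begin{lemma}\label{lem:serial}
For $0\le k\le K^{L-1}$, there is a serial scenario $Y_k$ of $\tau$ consisting of one pair of level $j_i$ released at $r_i$ for each $i<k$.
\end{lemma}
\begin{proof}
The scenario $Y_0$ is empty. Given $Y_k$, write $r=r_k$ and $j=j_k$.

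\emph{No job of level at most $j$ is active at $r$.} This is clear if $k=0$. Otherwise $j\le L-1$. In $Y_k$, some job of level at most $j$ runs whenever one is active. If one were active at $r$, there would thus be a time $t<r$ such that the jobs of these levels released in $[t,r)$ need more than $r-t$ time units. However, $r$ and all release times of level $i\le j$ are multiples of $T_i$. These jobs therefore need at most
\[
\sum_{i=1}^{j}\Bigl\lfloor\frac{r-t}{T_i}\Bigr\rfloor(\rho+\eta)T_i\ \le\ r-t .
\]

\emph{Adding the pair.} The task $N_j$ may release a job at $r$. At most $q-1$ pairs of level $j$ were released in $(r-qT_j,r)$, so at least $q$ of the $2q$ wide tasks of this level may do so too. Let $Y_{k+1}$ be given by Lemma~\ref{lem:guard}. Its schedule agrees with that of $Y_k$ before $r$. From $r$ the new narrow job runs alone to completion, and then by $(\ast)$ so does its guard. This ends at $r+\Delta$, where $\Delta\equals(\rho+\eta)T_j\le T_j$.

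\emph{The older jobs resume in the same order.} We claim that the schedule of $Y_{k+1}$ from $r+\Delta$ on is the schedule of $Y_k$ from $r$ on, delayed by $\Delta$. This will show that $Y_{k+1}$ is serial.

Suppose that the first difference is between time $t$ in $Y_k$ and time $t+\Delta$ in $Y_{k+1}$. The same jobs are active at these two times. Let $J$ be the one of highest RM priority, and let $l>j$ be its level. In $Y_k$ it runs alone at $t$. If $J$ were a guard, all other active jobs would have higher levels, and $(\ast)$ would force $J$ to run alone in $Y_{k+1}$ too. So $J$ is narrow, and its guard $J'$ has received no service. By $(\ast)$, the only possible difference is that $J'$ runs at $t+\Delta$ in $Y_{k+1}$.

Raise the requirement of $J$ to its bound in both scenarios. They remain ordered, and the selections in force at $t$ and $t+\Delta$, respectively, are unchanged. In the smaller scenario, $J$ now runs from $t$, with no further event, for at least $\eps T_l/s>T_j\ge\Delta$ time units. Shortly after $t+\Delta$, the job $J'$ therefore has no service in the smaller scenario and positive service in the larger one. This contradicts Lemma~\ref{lem:progress}.
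\end{proof}

\begin{theorem}\label{thm:sporadic}
For every $s<\lfloor m/g\rfloor$ there is an implicit-deadline sporadic system $\tau$, with harmonic periods and widths $g$ and $m-g+1$, such that Gang RM is correct on $\tau$ at unit speed, but no event-driven scheduler is correct and predictable on $\tau$ at speed $s$.
\end{theorem}
\begin{proof}
Take $\tau$ as above. Gang RM is correct by Lemma~\ref{lem:rm}. If a correct and predictable event-driven scheduler existed, Lemma~\ref{lem:serial} would give the serial scenario $Y_{K^{L-1}}$. It contains at least $(1-1/K)T_L/T_j$ narrow jobs of each level $j$. Each needs $\rho T_j$ time units, and all their windows lie in $[0,T_L]$. They run one at a time. Since $1/K\le\eps$, they need at least $L\rho(1-\eps)T_L$ time units, which exceeds $T_L$ by~\eqref{eq:rho}. So a deadline is missed.
\end{proof}

\subsection{Synchronous Periodic Tasks and Memoryless Schedulers}
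In the proof above, the releases depend on the scheduler. Against memoryless schedulers, the synchronous periodic execution suffices. We take the entries of $Q$ to be primes, so that the wide tasks all arrive together at time $0$ and are spread out afterwards.

\begin{theorem}\label{thm:periodic}
For every $s<\lfloor m/g\rfloor$ there is an implicit-deadline system $\tau$, with widths $g$ and $m-g+1$, such that Gang RM is correct on $\tau$ at unit speed, but at speed $s$ every memoryless scheduler with a hereditary rule misses a deadline in the synchronous periodic execution. In particular, so does every memoryless scheduler that is predictable on $\tau$.
\end{theorem}
\begin{proof}
Choose $\eps$ with $L(1-\eps)(1-2\eps)>s$. The sum of $1/p$ over the primes diverges, while the sum of $1/p^2$ converges. So there is a finite set $Q$ of primes that satisfies~\eqref{eq:U} and
\[
\sum_{p\in Q}\frac1p\ \ge\ 1+\ln\frac1\eps .
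\]
Let $\tau\equals\tau(\eps,Q)$. Gang RM is correct by Lemma~\ref{lem:rm}.

Suppose that a hereditary rule $R$ meets all deadlines of the synchronous periodic execution. From two conflicting tasks, $R$ selects exactly one; we say that this task \emph{beats} the other. By heredity, a task never runs while a task that beats it is active.

For $l>j$, every $W_{j,p}$ beats $N_l$. Otherwise its first job could not run before time $(1-2\eps)T_l/s$, which exceeds its deadline $pT_j$ by~\eqref{eq:K}.

Let $Q_j$ be the set of $p\in Q$ such that $N_j$ beats $W_{j,p}$. The other wide tasks of level $j$ beat $N_j$, and their first jobs conflict pairwise. So the first job of $N_j$ cannot run before time $\sum_{p\in Q\setminus Q_j}LT_j/(ps)$, which must be less than $T_j$. Hence
\[
\sum_{p\in Q\setminus Q_j}\frac1p<1\qquad\text{and}\qquad\sum_{p\in Q_j}\frac1p>\ln\frac1\eps .
\]

Call the job of $N_j$ released at $kT_j$ \emph{guarded} if some $p\in Q_j$ divides $k$. A job of $W_{j,p}$ is then released with it and remains active at least until it completes. During this time no task $N_l$ with $l>j$ runs. Thus no two guarded jobs run at the same time.

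Let $H\equals KT_L$. The number $H/T_j$ is divisible by every prime of $Q$. By the Chinese remainder theorem, the fraction of the jobs of $N_j$ released in $[0,H)$ that are not guarded is
\[
\prod_{p\in Q_j}\Bigl(1-\frac1p\Bigr)\ \le\ \exp\Bigl(-\sum_{p\in Q_j}\frac1p\Bigr)\ <\ \eps .
\]
The guarded jobs released in $[0,H)$ therefore need at least $L(1-\eps)(1-2\eps)H/s>H$ time units. All their deadlines are at most $H$, a contradiction. The last assertion follows from Lemma~\ref{lem:hereditary}(b).
\end{proof}

For $g=1$, this separates the variants of~\cite{gb} within their own task model. Idling with RM priorities schedules the system at unit speed. Parallelism Monotonic, and Limited Gang with any task priorities, fail at the chosen speed $s<m$.

\section{Exact Speedup Factor}\label{sec:exact}
Limited Gang is event-driven, and it is predictable by~\cite{gb} or Lemma~\ref{lem:hereditary}(a). It remains to bound the speed it needs. For EDF, we adapt the argument of Phillips et al.~\cite{phillips} for sequential jobs.

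\begin{lemma}\label{lem:edf}
If a scenario with widths at most $m-g+1$ is feasible at unit speed, Limited Gang EDF meets all its deadlines at speed $s=1+(m-1)/g$.
\end{lemma}
\begin{proof}
Fix a job, with deadline $d$, and discard the jobs of lower priority. Let $V(t)$ be the sum, over all remaining jobs, of width times service by time $t$ under Limited Gang EDF. Let $V^*(t)$ be the same sum in a feasible unit-speed schedule. That schedule completes all remaining jobs by $d$, so it suffices to prove $V\ge V^*$.

Whenever $V(t)<V^*(t)$, some job $J$ has less service at $t$ under Limited Gang EDF than in the feasible schedule. Among all such pairs $(t,J)$, choose one in which the release time $r$ of $J$ is smallest. Then $V(r)\ge V^*(r)$, and $J$ is active throughout $[r,t)$.

Let $J$ wait for $x$ and run for $y$ time units of this interval. As $J$ is behind, $sy<x+y$. While it waits, some job has failed to fit, so at least $g$ processors are busy. Hence
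\[
s(gx+y)\le V(t)-V(r)<V^*(t)-V^*(r)\le m(x+y).
\]
Adding $g-1$ times the first inequality gives $sg<m+g-1$, a contradiction.
\end{proof}

Fixed task priorities attain the same leading term. The assignment below groups the periods into bands and promotes the widest tasks within each band. The boundaries are placed by the standard shifting technique~\cite{hochbaum}.

\begin{theorem}\label{thm:ftp}
Let $\tau$ be an implicit-deadline sporadic system with $u_i\le1$ for all $i$ and $\sum_iv_iu_i\le m$. There are task priorities with which Limited Gang is correct on $\tau$ at speed
\[
s=m+\frac{4m}{\ln m}+4\sqrt m+9 .
\]
\end{theorem}
\begin{proof}
Let $b\equals\sqrt m$. For $x\in[0,1)$, divide the positive reals into the \emph{bands} $[b^{k+x},b^{k+1+x})$, $k\in\mathbb Z$. Let $\theta_i$ be the upper end of the band containing $T_i$. For uniformly random $x$, the mean of $T_i/\theta_i$ is $\int_0^1b^{-y}\,dy\le2/\ln m$. We may therefore fix $x$ such that
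\[
\sum_i u_iT_i/\theta_i\le 2m/\ln m .
\]
Call a task \emph{large} if its width exceeds $m/2$, and \emph{small} otherwise. The large tasks have total utilization at most $2$. Order the tasks by band, shorter periods first. Within a band, put the large tasks first and the small ones in RM order.

Suppose that a deadline is missed. Take the task of highest priority that misses one, let $T$ be its period, and let $J$ be its first late job. At every time in the window of $J$, the active job of highest priority runs. We distinguish three cases according to that job, and use~\eqref{eq:work} in each.
\begin{enumerate}
\item It belongs to an earlier band. Tasks of earlier bands have $\theta_i\le T$, so their service in the window is at most $\sum u_i(T+2T_i)\le(m+4m/\ln m)T$.
\item It is large and belongs to the band of $J$. Such tasks have periods below $bT$, so their service in the window is at most $2(1+2b)T$.
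\item It is small and belongs to the band of $J$. Then all active jobs of at least the priority of $J$ are small and have periods at most $T$. The job $J$ itself runs for less than $T/s$ time units. When it waits, a small job has failed to fit, so these jobs occupy more than $m/2$ processors. Their total of width times service in the window is at most $3mT$, so this lasts at most $6T/s$ time units.
\end{enumerate}
Adding the three cases gives $sT<(m+4m/\ln m+4\sqrt m+9)T$, a contradiction.
\end{proof}

Every system that is feasible at unit speed satisfies the hypotheses of Theorem~\ref{thm:ftp}. We can now combine the lower and upper bounds.

\begin{corollary}\label{cor:exact}
Let $m\ge2$, and consider the implicit-deadline sporadic systems on which Gang RM is correct at unit speed.
\begin{itemize}
\item The least speed at which each of them has a correct and predictable event-driven scheduler is exactly $m$. Limited Gang EDF attains it.
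\item For the systems with widths at most $m-g+1$, where $1\le g\le m/2$, the infimum of such speeds lies between $\lfloor m/g\rfloor$ and $1+(m-1)/g$.
\item For unrestricted widths and Limited Gang with the best fixed task priorities, the infimum lies between $m$ and $m+O(m/\log m)$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:sporadic} gives the three lower bounds, with $g=1$ in the first and last items. Lemma~\ref{lem:edf} and Theorem~\ref{thm:ftp} give the upper bounds.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For deterministic event-driven Gang schedulers, predictability under shortening and deletion of jobs costs a worst-case factor of exactly $m$ in speed. This holds already for implicit-deadline sporadic systems that plain Gang RM schedules in every scenario. At speed $m$, running one job at a time by EDF also suffices. In the worst case, then, no scheduler of this class gains anything from running jobs side by side, although a timer removes the whole loss on our task systems.

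Two questions remain open. The first is the exact factor for sporadic tasks under weak predictability; Theorem~\ref{thm:jobs} and Lemma~\ref{lem:edf} settle it only for job sets. The second is whether an implicit-deadline sporadic system with polynomially many tasks can force a loss linear in $m$.

\end{document}
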